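\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Selection of random equilibria in linear-quadratic extended mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the large population limit of scalar linear-quadratic games that depend on the mean state and the mean control through bounded smooth nonlinear functions. The idiosyncratic noise is nondegenerate, and the common noise is absent or vanishing. Hua and Luo solved the limit game under three sign conditions. We keep the two on the costs, the terminal one in strict form, and drop the one on the drift. The master equation is then a balance law with a possibly nonconvex flux. We prove that every limit point of open-loop Nash equilibria is an \emph{entropy equilibrium}: a weak mean field equilibrium which stays on the completed graph of the Kruzhkov solution and avoids the states where entropy is dissipated. The main result holds when the control coefficient does not vanish and the cross term of the cost is zero or has the same sign. For almost every drift interaction and all but countably many initial means, the entropy equilibrium is then unique in law and Markov, so the whole sequence converges. The limit can be random. In a class with constant coefficients, every violation of the third condition gives, for suitable parameters, random limits on an interval of initial means, although there is exactly one deterministic equilibrium.
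\end{abstract}

\textbf{MSC-classification}: 91A16, 49N80, 60H30, 35L65.

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, are meant to describe Nash equilibria of games with many symmetric players. If the players also interact through their controls, one speaks of extended MFGs. Compactness arguments show in wide generality that limits of Nash equilibria are \emph{weak} equilibria of the MFG, which may be random even without common noise \cite{Fi,La,Dj}. They do not say whether the equilibria converge, or to what. This is the selection problem.

In this paper we study it for the linear-quadratic extended MFGs of Hua and Luo \cite{HL}, whose coefficients are nonlinear in the mean state and the mean control. Without common noise, the mean state $X$ and the mean adjoint $Y$ solve a degenerate forward-backward stochastic differential equation (FBSDE)
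\begin{equation}\label{fb}
dX_t=\beta(t,X_t,Y_t)\,dt,\qquad dY_t=-\gamma(t,X_t,Y_t)\,dt+dM_t,\qquad Y_T=\psi(X_T),
\end{equation}
where $M$ is a martingale. The master equation reduces to
\begin{equation}\label{master}
\partial_tu+\beta(t,x,u)\,\partial_xu+\gamma(t,x,u)=0,\qquad u(T,\cdot)=\psi .
\end{equation}
Hua and Luo solve the MFG under the conditions $\psi'\ge0$, $\partial_x\gamma\ge0$ and $\partial_y\beta\le0$. They leave open the $N$-player game with degenerate common noise, the nondegenerate case having been treated by Li, Mou, Wu and Zhou \cite{LMWZ}. Their first two conditions make $u$ increasing, and the third prevents shocks. We remove the third, so that the mean control may enter the drift through an arbitrary bounded smooth function $b$.

Earlier work on selection follows two main lines. The first treats particular models, where the $N$-player games are shown to select the entropy solution of a conservation law \cite{DFT,CDFP}. The second treats potential games, where minimizers of the potential are selected. See \cite{CDe} for vanishing common noise, Cecchin and Dianetti \cite{CDi} for linear-quadratic games, and Daudin, Jackson and Seeger \cite{DJS} for submodular games. In all these results the limit is deterministic for generic initial conditions. On the other hand, Graber and M\'esz\'aros \cite{GM} showed that the entropy solution need not correspond to any deterministic equilibrium. Its relation to $N$-player games in such situations has remained unclear; see also \cite{Gr}.

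Our results concern a scalar state, bounded smooth nonlinearities, nondegenerate idiosyncratic noise and vanishing common noise, with $\inf\psi'>0$ and $\partial_x\gamma\ge0$. First, every limit point of open-loop Nash equilibria is an entropy equilibrium (Definition \ref{def}). Second, and mainly, under a sign condition on the cross term and the control coefficient, the entropy equilibrium is unique in law for almost every $b$ and all but countably many initial means. The equilibria therefore converge (Theorem \ref{main}). No potential, submodularity or convexity of the flux is assumed. Third, in a class with constant coefficients, the condition $\partial_y\beta\le0$ is exactly what guarantees a law of large numbers for all terminal weights, horizons and initial means (Theorems \ref{main}(iii) and \ref{random}). The theorems apply to any sequence of exact Nash equilibria. We prove that these exist for large $N$ when the interaction is through the controls only.

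The proofs use the inverse function of $u(t,\cdot)$, as in Brenier \cite{Br}, and the entropy defect of Lions, Perthame and Tadmor \cite{LPT}. Comparison with translates of a decoupling field is used in \cite{DJS}, following \cite{LS}. Random limits of viscous characteristics appear in Evans' adjoint method \cite{Ev} and, for the Burgers equation started on a shock, in \cite{ED}. Lemma \ref{dual} below is a non-Hamiltonian version of the martingale problem of Cardaliaguet and Rainer \cite{CR} for games with incomplete information. There are two new steps. An anti-concentration argument shows that the empirical mean cannot remain inside a shock layer. Uniqueness then comes from differentiating the inequality of Lemma \ref{dual} with respect to $b$, which needs no information on the geometry of the shocks.

Section 2 states the results for the games and reduces them to statements on FBSDEs. These are proved in Section 3.

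\textbf{Notations and Conventions.} $C_b^\infty$ is the Fr\'echet space of functions on $[0,T]\times\R$ (or $\R$) that are bounded together with all their derivatives. For the data of the game, a prime is the derivative in the last variable. $\E_t$ is conditional expectation given $\mathcal F_t$. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the viscosity $\eps\in(0,1]$.

Fix a sequence $(\chi_n)$ in $C_c^\infty([0,T]\times\R)$ which is uniformly dense in $C_0([0,T]\times\R)$. A property holds for \emph{almost every} $b\in C_b^\infty$ if it holds outside a union of Borel sets $\mathcal N_n$ such that $\{s\in\R:b+s\chi_n\in\mathcal N_n\}$ is Lebesgue null for every $b$ and $n$. Let $\vartheta_n$ be independent and uniform on $[-1,1]$, and let $\lambda_n>0$ decrease fast enough. By Fubini's theorem, such a property holds almost surely at $b+\sum\lambda_n\vartheta_n\chi_n$, whatever $b$ is. In particular it holds on a dense set.

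\section{Extended mean field games with vanishing common noises}

\subsection{$N$-player stochastic differential games of controls}

Let $W^0,\dots,W^N$ be independent real Brownian motions. Let $x_0^1,\dots,x_0^N$ be i.i.d.\ and independent of them, with a fixed law having mean $\nu_0$ and some finite exponential moment. Controls are square integrable and progressively measurable for the augmented filtration generated by all of these. Player $i$ has state
\begin{equation}\label{state}
dx^i_t=\big[A_tx_t^i+B_t\alpha_t^i+f(t,\nu^i_t)+b(t,\mu_t^i)\big]dt+\sigma\,dW^i_t+\sigma_0^N\,dW^0_t,
\end{equation}
where $\nu^i=\frac1{N-1}\sum_{j\ne i}x^j$ and $\mu^i=\frac1{N-1}\sum_{j\ne i}\alpha^j$. Her cost is
\begin{equation*}
\frac12\E\Big\{\int_0^T\Big[Q_t\big(x_t^i+l(t,\nu_t^i)\big)^2+R_t\big(\alpha^i_t+h(t,\mu^i_t)\big)^2+2F_tx^i_t\big(\alpha_t^i+q(t,\mu^i_t)\big)\Big]dt+G\big(x^i_T+g(\nu^i_T)\big)^2\Big\}.
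\end{equation*}
Throughout, $\sigma>0$ is fixed and $0\le\sigma_0^N\to0$; the choice $\sigma_0^N=0$ is allowed. Nash equilibria are open-loop. We use the following assumptions.
\begin{itemize}
\item[(B1)] $A,B,Q,R,F$ are smooth on $[0,T]$, with $R>0$ and $Q-F^2/R\ge0$, and $G>0$.
\item[(B2)] $f,b,l,h,q,g\in C_b^\infty$ and $\inf(1+h')>0$.
\item[(B3)] $\inf(1+g')>0$, and $\displaystyle Q_t\big(1+l'(t,\nu)\big)\ge\frac{F_t^2}{R_t}\,\frac{1+q'(t,\mu)}{1+h'(t,\mu)}$ for all $t,\nu,\mu$.
\item[(B4)] $B_t\ne0$ and $B_tF_t\ge0$ for all $t$.
\end{itemize}
Assumption (B3) consists of the first two inequalities of \cite[(B4)(a)]{HL}, the first made strict. The third inequality there, which we do not assume, reads
\begin{equation}\label{third}
B_t\big(B_t+b'(t,\mu)\big)\ge0\quad\text{for all }t,\mu.
\end{equation}

Put $a=A-BF/R$. By (B1), the Riccati equation $\dot P+2aP-B^2P^2/R+Q-F^2/R=0$, $P_T=G$, has a solution on $[0,T]$. Given a profile of controls, let $y^i$ solve the linear backward equation
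\begin{equation}\label{adj}
dy^i_t=-\big[A_ty^i_t+Q_t(x^i_t+l(t,\nu^i_t))+F_t(\alpha_t^i+q(t,\mu_t^i))\big]dt+dM^i_t,\qquad y^i_T=G(x_T^i+g(\nu_T^i)),
\end{equation}
and set $r^i=By^i+R(\alpha^i+h(\cdot,\mu^i))+Fx^i$. The only property of equilibria that we need is that, with $C$ independent of $i$ and $N$,
\begin{equation}\label{foc}
|y_t^i|\le C(1+|x_t^i|),\qquad |r^i_t|\le\frac CN(1+|x^i_t|).
\end{equation}

\begin{lemma}\label{nash}
Assume (B1) and (B2).
\begin{itemize}
\item[(i)] Every Nash equilibrium satisfies \eqref{foc}.
\item[(ii)] For large $N$ there is exactly one profile with $r^i=0$ for all $i$, and it satisfies \eqref{foc}. If $f=l=g=0$, it is the unique Nash equilibrium.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $v=\alpha^i+Fx^i/R$. The integrand in the cost is at least $Rv^2-C(1+|x^i|+|v|)$, and $\E_t\sup_{s\ge t}|x_s^i|^2\le C(1+|x_t^i|^2+\E_t\int_t^Tv^2ds)$. Player $i$ may switch to the control $0$ at time $t$ on any $\mathcal F_t$-measurable event, with a conditional remaining cost of at most $C(1+|x^i_t|^2)$. Hence
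\begin{equation}\label{apriori}
\E_t\Big[\sup_{s\ge t}|x^i_s|^2+\int_t^T|\alpha_s^i|^2ds\Big]\le C(1+|x_t^i|^2),
\end{equation}
which gives the bound on $y^i$.

Now vary $\alpha^i$ in a bounded direction $w$. This leaves $\mu^i$ unchanged and varies $\mu^j$ by $w/(N-1)$ for $j\neq i$. By Gronwall's lemma, the variations of the states satisfy $|\delta x^i_t|+N\max_{j\ne i}|\delta x^j_t|\le C\int_0^t|w|ds$. Therefore $|\delta\nu^i_t|+|\delta x^i_t-z_t|\le\frac CN\int_0^t|w|ds$, where $\dot z=Az+Bw$ and $z_0=0$. The variation of the cost is zero, so It\^o's formula for $y^iz$ gives
\[
\Big|\E\int_0^Tw_tr_t^i\,dt\Big|\le\frac CN\,\E\int_0^T|w_t|\Big(1+\sup_{s\ge t}|x^i_s|+\int_t^T|\alpha^i_s|ds\Big)dt .
\]
Since $w$ is arbitrary, \eqref{apriori} gives the bound on $r^i$.

(ii) Write $h_i'=h'(t,\mu^i)$. The map $\alpha\mapsto(\alpha^i+h(t,\mu^i))_i$ has bounded derivatives and Jacobian determinant
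\[
\prod_i\Big(1-\frac{h_i'}{N-1}\Big)\cdot\Big(1+\sum_i\frac{h_i'}{N-1-h_i'}\Big),
\]
which is at least $c>0$ for large $N$. By Hadamard's theorem the map has a Lipschitz inverse. So the equations $r^i=0$ express $\alpha^i+(By^i+Fx^i)/R$ as a bounded Lipschitz function of $(x,y)$.

Take as unknowns $x_t^i\exp(-\int_0^t(a-B^2P/R)ds)$ and $\varphi^i=y^i-Px^i$, and add $W^0$ as a forward component. Then \eqref{state} and \eqref{adj} form an FBSDE with Lipschitz coefficients, bounded terminal function, drift and driver bounded by a multiple of $1+|\varphi|$, and continuous deterministic nondegenerate volatility. Such a system is uniquely solvable \cite[Theorem 2.6]{De}; this reduction is that of \cite{LMWZ}. Each $\varphi^i$ solves a scalar linear backward equation with bounded data, so $|\varphi^i|\le C$ and \eqref{foc} holds. If $f=l=g=0$, the cost of player $i$ is a convex quadratic function of $\alpha^i$ with gradient $r^i$, which proves the last claim.
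\end{proof}

\subsection{Formulation of the limit problem}

Let $\hat\mu(t,x,y)$ be the solution of $\hat\mu+h(t,\hat\mu)=-(B_ty+F_tx)/R_t$, and put
\begin{equation}\label{coef}
\begin{aligned}
\beta&=A_tx+B_t\hat\mu+f(t,x)+b(t,\hat\mu),\\
\gamma&=A_ty+Q_t(x+l(t,x))+F_t(\hat\mu+q(t,\hat\mu)),\qquad \psi=G(x+g(x)).
\end{aligned}
\end{equation}
Then (B3) gives $\inf\psi'>0$ and $\partial_x\gamma\ge0$, and \eqref{third} says that $\partial_y\beta\le0$.

A solution of \eqref{fb} is a square integrable c\`adl\`ag adapted pair $(X,Y)$ on some filtered probability space. Each solution with $X_0=\nu_0$ defines a weak mean field equilibrium. Indeed, let $\zeta^i$ be given, independently of that space, by
\[
d\zeta_t^i=(a_t-B_t^2P_t/R_t)\zeta_t^i\,dt+\sigma\,dW^i_t,\qquad\zeta^i_0=x_0^i-\nu_0 .
\]
The state $X+\zeta^i$, the adjoint $Y+P\zeta^i$ and the control $\hat\mu(\cdot,X,Y)-(BP+F)\zeta^i/R$ satisfy the maximum principle for the convex problem of a player facing the means $X$ and $\hat\mu(\cdot,X,Y)$. These means are also her conditional mean state and control given $(X,Y)$. Deterministic solutions of \eqref{fb} are the usual equilibria.

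The vectorial master equation of \cite{HL}, written for $P_t(x-\nu)+u(t,\nu)$ and without common noise, is \eqref{master}. Let $u$ be its entropy solution in the sense of Kruzhkov \cite{Kr}, with time reversed and flux $\int_0^u\beta(t,x,v)dv$, in the class where $u-P_tx$ is bounded. By Lemma \ref{inviscid} below, it exists, is unique, and is strictly increasing in $x$. Write $u^\pm=u(t,x\pm)$. For $y\in[u^-,u^+]$ set
\begin{equation}\label{xim}
\xi(t,y)=x,\qquad m(t,y)=\int_{u^-}^y\big(\bar\beta-\beta(t,x,v)\big)dv ,
\end{equation}
where $\bar\beta$ is the average of $\beta(t,x,\cdot)$ over $[u^-,u^+]$, and $m=0$ if $u^-=u^+$. Thus $\xi(t,\cdot)$ is the inverse of $u(t,\cdot)$. Across a shock, $m$ is the distance between the flux and its chord, which is the density of the entropy defect.

\begin{definition}\label{def}
An entropy equilibrium on $[t_0,T]$ is a solution of \eqref{fb} on $[t_0,T]$ such that, almost surely,
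\[
\mathrm{(E1)}\quad X_t=\xi(t,Y_t)\ \text{ for all }t,\qquad\qquad\mathrm{(E2)}\quad m(t,Y_t)=0\ \text{ for a.e.\ }t .
\]
\end{definition}
Since $X$ is continuous, (E1) allows $Y$ to jump only across a shock. It also gives $|Y-PX|\le C$, hence $|\dot X|\le C(1+|X|)$. An entropy equilibrium with deterministic $X_{t_0}$ is therefore bounded, and $X$ is Lipschitz.

\subsection{Solution of the convergence problem}

Let $\bar x^N,\bar y^N,\bar\alpha^N$ denote averages over the $N$ players.

\begin{Theorem}\label{main}
Assume (B1)--(B3). Consider a sequence of Nash equilibria or, more generally, of profiles satisfying \eqref{foc}, with $N\to\infty$.
\begin{itemize}
\item[(i)] The laws of $(\bar x^N,\bar y^N)$ are tight on $C[0,T]\times L^2(0,T)$, and every limit point is the law of an entropy equilibrium with $X_0=\nu_0$. Moreover,
\[
\E\int_0^T|\bar\alpha_t^N-\hat\mu(t,\bar x^N_t,\bar y^N_t)|^2dt+\E\sup_t|x^i_t-\bar x_t^N-\zeta_t^i|^2\le C/N .
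\]
\item[(ii)] Assume also (B4), and fix all coefficients except $b$. For almost every $b\in C_b^\infty$ and every $\nu_0$ outside the countable set of jumps of $u(0,\cdot)$, the entropy equilibrium with $X_0=\nu_0$ is unique in law. It is a Markov process, and $(\bar x^N,\bar y^N)$ converges to it in law.
\item[(iii)] If \eqref{third} holds, then for every $\nu_0$ the entropy equilibrium is unique and deterministic, and $(\bar x^N,\bar y^N)$ converges to it in probability.
\end{itemize}
\end{Theorem}
\begin{proof}
The coefficients \eqref{coef} satisfy (A1) and (A2) of Section 3, and (B4) gives (A3). We check that $(\bar x^N,\bar y^N)$ is an approximating sequence in the sense of Section 3.1, with $2\eps=\sigma^2/N+(\sigma^N_0)^2$.

By \eqref{foc}, $|\alpha^i|\le C(1+|x^i|)$. Gronwall's lemma then gives, path by path,
\[
\sup_t|x_t^i|\le CS^i,\qquad S^i:=1+|x_0^i|+\sup_t|W_t^i|+\sigma_0^N\sup_t|W_t^0| .
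\]
Let $S$ be the average of the $S^i$. Then $|\nu^i-\bar x^N|+|\mu^i-\bar\alpha^N|\le C(S+S^i)/N$. Averaging the bound on $r^i$ and using $\inf(1+h')>0$, we get $|\bar\alpha^N-\hat\mu(\cdot,\bar x^N,\bar y^N)|\le CS/N$. Averaging \eqref{state} and \eqref{adj} now yields \eqref{approx} with $e^*\le CS/N\le C\eps S$.

We have $\E S^2\le C$. Since $1/(N\eps)\le C$ and $(\sigma_0^N)^2\le2\eps$, independence gives $\E e^{cS/\eps}\le e^{C/\eps}$ for small $c$. Hence $\E(e^*-\eps^{9/10})^+\le C\exp(C/\eps-c\,\eps^{-11/10})$, which proves \eqref{small}. Theorem \ref{limit} now gives tightness and identifies the limit points.

The differences $\tilde x=x^i-\bar x^N$ and $\tilde y=y^i-\bar y^N$ solve the equations with $f=b=l=h=q=g=0$, up to errors bounded by $C(S+S^i)/N$. Thus $\tilde y-P\tilde x$ solves a linear backward equation whose data are such errors, and $\E\sup|\tilde y-P\tilde x|^2\le C/N^2$. Inserting this in the equation for $\tilde x$ gives $\E\sup|\tilde x-\zeta^i|^2\le C/N$. This proves (i).

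If $u(0,\cdot)$ is continuous at $\nu_0$, then (E1) forces $Y_0=u(0,\nu_0)$. So (ii) follows from (i) and Theorem \ref{unique}. Under \eqref{third}, $u$ is Lipschitz in $x$ by Lemma \ref{viscous}. Then (E1) gives $Y_t=u(t,X_t)$, and $X$ solves an ordinary differential equation with Lipschitz right side. This proves (iii).
\end{proof}

\subsection{Random limits without common noises}

Let $f=l=g=0$, so that the Nash equilibrium exists and is unique for large $N$. We show that any violation of \eqref{third} can destroy the law of large numbers.

\begin{Theorem}\label{random}
Let $f=l=g=0$ and $Q=F=0$. Let $A>0$, $R>0$ and $B$ be constants, and let $b,h$ be independent of $t$ and satisfy (B2). Suppose that \eqref{third} fails. Then for all large $G$, and then all large $T$, there is a nonempty open interval of initial means $\nu_0$ for which the MFG has exactly one deterministic equilibrium, while the Nash equilibria satisfy
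\[
\liminf_{N\to\infty}\operatorname{Var}(\bar x^N_T)>0 .
\]
In particular, no limit point is a mixture of deterministic equilibria. The same holds for every drift interaction in $C_b^\infty$, possibly depending on $t$, that is close enough to $b$ in $C^1_b$.
\end{Theorem}
\begin{proof}
Here $\gamma=Ay$ and $\beta=Ax+V(y)$, where $V(y)=-B^2y/R+V_0(y)$ and $V_0$ is bounded. Since \eqref{third} fails, $B\ne0$ and $V'>\kappa>0$ on a compact interval $I$ with nonempty interior and $0\notin I$. Choose an open interval $J$ and $\tau>0$ with $e^{As}J\subset I$ for $0\le s\le\tau$. Let $G>1/(\kappa\tau)$ and $T>\tau$.

The deterministic solutions of \eqref{fb} with $X_0=\nu_0$ are given by $Y_t=ye^{-At}$, where $y$ solves
\[
\nu_0=\Theta(y):=\kappa_Ty-\int_0^Te^{-At}V_0(ye^{-At})\,dt,\qquad \kappa_T=\frac{e^{-2AT}}G+\frac{B^2(1-e^{-2AT})}{2AR}.
\]
The number $\kappa_T$ is bounded below, and $\Theta(y)-\kappa_Ty$ is bounded uniformly in $T$. Integration by parts in $t$ gives $\Theta'(y)=\kappa_T+O(1/|y|)$, also uniformly in $T$. Let $J'$ be an open interval with closure in $J$, let $T$ be large, and take $\nu_0\in\kappa_Te^{AT}J'$. Then all roots lie in $e^{AT}J$, where $\Theta$ is strictly increasing. So there is exactly one deterministic solution, and it has $Y_T\in J$.

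Suppose it were an entropy equilibrium. Apply Lemma \ref{dual} with $\tilde\beta=\beta$, for which $\theta=-Ay$ and $\tilde\omega=V$. It shows that $Y$ minimizes
\[
\E\Big[\frac{Y_T^2}{2G}-\int_0^T\!\!\int_0^{Y_t}V(v)\,dv\,dt\Big]
\]
among bounded processes with the same initial value such that $e^{At}Y_t$ is a martingale. Add $\pm\delta e^{-A(t-T+\tau)}$ to $Y$ on $[T-\tau,T]$, with a fair random sign. The functional changes by at most $\frac12\delta^2e^{-2A\tau}(1/G-\kappa\tau)+o(\delta^2)$, which is negative for small $\delta$. This is a contradiction.

A solution of \eqref{fb} with constant $X_T$ is deterministic, because $Y_t=Ge^{A(T-t)}\E_tX_T$. So $X_T$ is nonconstant for every entropy equilibrium, and Theorem \ref{main}(i) gives the lower bound on the variance. All these estimates persist under small $C_b^1$ perturbations of $b$. A dependence on $t$ only adds another term $O(1/|y|)$ to $\Theta'$.
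\end{proof}

By Theorem \ref{main}(ii), for almost every $b$ in this neighbourhood and all but countably many of these $\nu_0$, the unique Nash equilibria converge in law to a random limit. In the next example the limit is explicit. Martingales of the same kind occur in \cite{CR}.

\begin{example}\rm
Let $T=3$ and $B=R=G=1$, and let all other coefficients except $b$ vanish. Let $O=\{|y|<r(t)\}$ be the open disc of radius $1$ centred at $(t,y)=(\frac32,0)$. Choose a smooth $m$ that is positive in $O$ and zero outside. Choose a smooth $\xi$, odd in $y$, with $\partial_y\xi=0$ on $\overline O$ and $\partial_y\xi>0$ elsewhere, such that $\xi=(4-t)y$ if $|y|\ge2$ or $t=3$. Define $b(t,-y)=y+\partial_t\xi-\partial_ym$, so that $\beta=\partial_t\xi-\partial_ym$.

The inverse $u$ of $\xi$ solves \eqref{master} classically, except on a standing shock at $x=0$ joining $-r(t)$ to $r(t)$. There $-\int_{-r}^y\beta\,dv=m$, so the Rankine--Hugoniot and Oleinik conditions hold. Hence $u$ is the entropy solution, and $\xi,m$ are the functions in \eqref{xim}.

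Take an entropy equilibrium with $Y_0=y_0\in(0,1)$. Off $\overline O$, the martingale $Y=u(\cdot,X)$ is locally Lipschitz, hence locally constant. It never enters $O$, and it can only jump between $\pm r(t)$. Thus $|Y|\le1$, and $|Y_t|=\max(y_0,r(t))$ for $t\le\frac32$. Since $|Y_{3/2}|=1$, the martingale is constant afterwards. While $|Y|=r$ and $s<t\le\frac32$, we have $\E_s\operatorname{sgn}Y_t=\frac{r(s)}{r(t)}\operatorname{sgn}Y_s$. So the mean control $-Y$ changes sign at the jumps of a Poisson process of intensity $\dot r/(2r)$. By Theorem \ref{main}(i), $\bar x^N_T$ converges in law to $\pm1$, with probabilities $(1\pm y_0)/2$.
\end{example}

\begin{remark}\rm We compare these results with the closest ones.
\begin{itemize}
\item The random limits in \cite{DFT,CDi} arise at exceptional initial means and are mixtures of deterministic equilibria. Those above arise on intervals of initial means and are not such mixtures. On the other hand, \cite{CDi} allows any dimension and \cite{DJS} is not restricted to linear-quadratic games, so our results do not contain theirs.
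\item In our class the entropy solution always corresponds to a weak equilibrium, even when, as in \cite{GM}, it corresponds to no deterministic one.
\item With a common noise of intensity $\sqrt{2\eps}$, the conditional means of the mean field equilibrium solve \eqref{approx} without errors \cite{HL,LMWZ}. In the setting of Theorem \ref{main}(ii), vanishing common noise therefore selects the same law as the $N$-player games.
\end{itemize}
\end{remark}

\section{Selection for a type of degenerate FBSDEs and related master equations}

\subsection{Limits of perturbed FBSDEs}

We now consider \eqref{fb} with general smooth coefficients satisfying the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\beta=\beta_1(t)x+\beta_2(t)y+\beta_0(t,x,y)$, $\gamma=\gamma_1(t)x+\gamma_2(t)y+\gamma_0(t,x,y)$ and $\psi=\psi_1x+\psi_0(x)$, where $\beta_0,\gamma_0,\psi_0$ and all their derivatives in $(x,y)$ are bounded. The equation $\dot P+\beta_2P^2+(\beta_1+\gamma_2)P+\gamma_1=0$, $P_T=\psi_1$, has a solution on $[0,T]$.
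\item[\textbf{(A2)}] $\inf\psi'>0$ and $\partial_x\gamma\ge0$.
\end{itemize}
Let $L$ bound the first derivatives of $\beta$ and $\gamma$ in $(x,y)$. We study square integrable solutions of
\begin{equation}\label{approx}
\left\{\begin{aligned}
dX_t&=[\beta(t,X_t,Y_t)+e^1_t]\,dt+\sqrt{2\eps}\,dW_t,\\
dY_t&=-[\gamma(t,X_t,Y_t)+e_t^2]\,dt+dM_t,\qquad Y_T=\psi(X_T)+e^3 .
\end{aligned}\right.
\end{equation}
Here $W$ is a Brownian motion and $M$ a martingale for some filtration, and the errors are adapted. Put $e^*=\operatorname{ess\,sup}_t(|e_t^1|+|e^2_t|)+|e^3|$. An \emph{approximating sequence} from $\nu_0$ is a sequence of such solutions along which $\eps\to0$, $X_0\to\nu_0$ in probability, and
\begin{equation}\label{small}
\E\Big[\sup_t(X_t^2+Y_t^2)+(e^*)^2\Big]\le C,\qquad \eps\log\E\big(e^*-\eps^{9/10}\big)^+\to-\infty .
\end{equation}

\begin{Theorem}\label{limit}
Under (A1) and (A2), every approximating sequence is tight on $C[0,T]\times L^2(0,T)$, and its limit points are laws of entropy equilibria with $X_0=\nu_0$. Entropy equilibria exist on every interval $[t_0,T]$, for every value of $X_{t_0}$.
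\end{Theorem}

The proof compares \eqref{approx} with the viscous master equation
\begin{equation}\label{visc}
\partial_tu^\eps+\beta(t,x,u^\eps)\partial_xu^\eps+\eps\partial_{xx}u^\eps+\gamma(t,x,u^\eps)=0,\qquad u^\eps(T,\cdot)=\psi .
\end{equation}

\begin{lemma}\label{viscous}
Under (A1) and (A2), equation \eqref{visc} has a classical solution with
\[
|u^\eps-P_tx|\le C,\qquad c\le\partial_xu^\eps\le C/\eps,\qquad|\partial_{xx}u^\eps|\le C/\eps^2,
\]
where $c$ depends only on $L$, $T$ and $\inf\psi'$. If $\partial_y\beta\le0$, then $\partial_xu^\eps\le C$.
\end{lemma}
\begin{proof}
For $\Phi=u^\eps-P_tx$ the equation reads
\[
\partial_t\Phi+[(\beta_1+\beta_2P)x+\beta_2\Phi+\beta_0]\partial_x\Phi+\eps\partial_{xx}\Phi+(\beta_2P+\gamma_2)\Phi+P\beta_0+\gamma_0=0,\qquad\Phi(T,\cdot)=\psi_0 .
\]
A time dependent dilation of $x$ removes the drift that is linear in $x$. The maximum principle bounds $\Phi$ uniformly in $\eps$. Now stretch time and space by $1/\eps$. We obtain a uniformly parabolic semilinear equation whose coefficients and terminal value are bounded, with all derivatives in $(x,\Phi)$, independently of $\eps$. The classical existence theory and local estimates \cite[Chapter V]{LSU} give a solution with bounded space derivatives. Scaling back gives the upper bounds.

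The function $p=\partial_xu^\eps$ solves
\[
\partial_tp+\beta\,\partial_xp+\eps\partial_{xx}p+(\partial_y\beta)p^2+(\partial_x\beta+\partial_y\gamma)p+\partial_x\gamma=0 .
\]
By (A2), $\min(1,\inf\psi')e^{-3L(T-t)}$ is a subsolution, which gives the lower bound. If $\partial_y\beta\le0$, then $(1+\sup\psi')e^{3L(T-t)}$ is a supersolution.
\end{proof}

Let $\xi^\eps(t,\cdot)$ be the inverse of $u^\eps(t,\cdot)$, and let $m^\eps=\eps\,\partial_xu^\eps(t,\xi^\eps)$. Differentiating $u^\eps(t,\xi^\eps(t,y))=y$ gives
\begin{equation}\label{xieps}
\partial_t\xi^\eps=\beta(t,\xi^\eps,y)+\gamma(t,\xi^\eps,y)\partial_y\xi^\eps+\partial_ym^\eps,\qquad m^\eps\partial_y\xi^\eps=\eps .
\end{equation}
Since $\partial_y(m^\eps)^2=2\eps^2\partial_{xx}u^\eps$, Lemma \ref{viscous} yields
\begin{equation}\label{bounds}
0<\partial_y\xi^\eps\le 1/c,\qquad0<m^\eps\le C,\qquad|m^\eps(t,y)-m^\eps(t,z)|\le C|y-z|^{1/2}.
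\end{equation}

\begin{lemma}\label{inviscid}
Under (A1) and (A2), equation \eqref{master} has a unique entropy solution with $u-P_tx$ bounded, and $\partial_xu\ge c$. Let $\xi,m$ be given by \eqref{xim}. Then $\xi^\eps\to\xi$ locally uniformly, $\xi$ is locally Lipschitz, and for a.e.\ $t$
\begin{equation}\label{xieq}
\partial_t\xi=\beta(t,\xi,y)+\gamma(t,\xi,y)\partial_y\xi+\partial_ym,\qquad m\ge0,
\end{equation}
with $m(t,\cdot)$ locally Lipschitz. Moreover, if positive measures $\pi_t^\eps$ on $\R$ have uniformly bounded mass and converge weakly to $\pi_t$ for a.e.\ $t$, then
\begin{equation}\label{product}
\int_0^T\!\!\int m^\eps\,d\pi^\eps_t\,dt\to\int_0^T\!\!\int m\,d\pi_t\,dt .
\end{equation}
\end{lemma}
\begin{proof}
The functions $\xi^\eps$ are locally bounded and uniformly Lipschitz in $y$. Mollifying \eqref{xieps} in $y$ shows that they are also locally equicontinuous in $t$. Along a subsequence they converge locally uniformly, and their inverses converge a.e. As a vanishing viscosity limit, the limit of $u^\eps$ is an entropy solution. Kruzhkov's local $L^1$ estimate \cite{Kr} says that two locally bounded entropy solutions coincide in a cone of dependence if they coincide on its base. Speeds are $O(1+|x|)$ here, so this gives uniqueness. Hence the whole family $\xi^\eps$ converges to $\xi$.

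The weak form of \eqref{master} and $\partial_xu\ge c$ give $|\partial_tu|\le C\partial_xu$ locally, as measures. So $u$ is locally nondecreasing in the directions $(\pm1,C)$, and $\xi$ is locally Lipschitz in $t$.

Let $\bar m\ge0$ be a weak-$*$ limit point of $m^\eps$. It inherits the H\"older bound in \eqref{bounds}, and \eqref{xieq} holds with $\bar m$. So does \eqref{product}, along the subsequence. Indeed, mollifying the measures at scale $\delta$ changes both sides by $O(\sqrt\delta)$, and the mollified measures converge in $L^1(dt\,dy)$.

Take $\pi^\eps_t=\phi(y)\partial_y\xi^\eps\,dy$ with $0\le\phi\in C_c(\R)$. By \eqref{xieps} we get $\bar m\,\partial_y\xi=0$. Thus, for a.e.\ $t$, the function $\bar m(t,\cdot)$ vanishes outside the open intervals $(u^-,u^+)$. On such an interval $\partial_y\bar m=\partial_t\xi-\beta$. For a.e.\ $t$, the function $\partial_t\xi(t,\cdot)$ is a.e.\ constant on each of these intervals. This follows from Fubini's theorem, because the time derivative of $\xi(t,y)-\xi(t,z)$ vanishes a.e.\ on its zero set. As $\bar m$ vanishes at both endpoints, the constant is $\bar\beta$. Hence $\bar m(t,\cdot)=m(t,\cdot)$ for a.e.\ $t$.
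\end{proof}

The next lemma measures errors in the $x$ direction, where the steep gradients of $u^\eps$ do not amplify them.

\begin{lemma}\label{compare}
Assume (A1) and (A2), and let $(X,Y)$ solve \eqref{approx}. Given a number $\eta_0\ge0$ and a bounded measurable function $\eta\ge0$ on $[0,T]$, put $\Gamma=(|e^3|-\eta_0)^++\int_0^T(|e_s^1|+|e_s^2|-\eta(s))^+ds$. Then
\[
|X_t-\xi^\eps(t,Y_t)|\le K\Big(\eta_0+\int_t^T\eta(s)\,ds\Big)+Ce^{C/\eps}\,\E_t\Gamma ,
\]
where $K$ depends only on $L$, $T$ and $\inf\psi'$. Consequently, if $\tilde\beta$ also satisfies (A1), with the same $\beta_1,\beta_2$, and $\tilde\xi$ is associated with $(\tilde\beta,\gamma,\psi)$, then
\begin{equation}\label{stab}
|\tilde\xi(t,y)-\xi(t,y)|\le K\int_t^T\|(\tilde\beta-\beta)(s,\cdot,\cdot)\|_\infty\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Let $\dot\delta=-K_1(\delta+\eta)$ and $\delta(T)=K_1\eta_0$, where $K_1$ is large in terms of $L$ and $c$. Put $D_t=u^\eps(t,X_t+\delta(t))-Y_t$ and $p_t=\partial_xu^\eps(t,X_t+\delta(t))\in[c,C/\eps]$. By It\^o's formula and \eqref{visc}, the drift of $D$ is
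\begin{align*}
&p\big[\dot\delta+e^1+\beta(t,X,Y)-\beta(t,X+\delta,Y+D)\big]+e^2+\gamma(t,X,Y)-\gamma(t,X+\delta,Y+D)\\
&\qquad\le k_tD+p\big[\dot\delta+K_1(\delta+|e^1|+|e^2|)\big]\le k_tD+\tfrac C\eps(|e^1|+|e^2|-\eta)^+,
\end{align*}
for an adapted process $k$ with $|k|\le C/\eps$. Also $D_T\ge-(|e^3|-\eta_0)^+$. Multiplying by $\exp(-\int k\,ds)$ and conditioning gives $D_t\ge-Ce^{C/\eps}\E_t\Gamma$. By \eqref{bounds}, $\xi^\eps(t,Y_t)\le X_t+\delta(t)+Ce^{C/\eps}\E_t\Gamma$. The opposite bound follows with $-\delta$ in place of $\delta$.

For \eqref{stab}, solve $dX_s=\tilde\beta(s,X_s,\tilde u^\eps(s,X_s))ds+\sqrt{2\eps}\,dW_s$ from $X_t=\tilde\xi^\eps(t,y)$, and set $Y=\tilde u^\eps(\cdot,X)$. This pair solves \eqref{approx} on $[t,T]$ with $e^1=\tilde\beta-\beta$ and $e^2=e^3=0$. Take $\eta_0=0$ and $\eta(s)=\|(\tilde\beta-\beta)(s,\cdot,\cdot)\|_\infty$, so that $\Gamma=0$, and let $\eps\to0$.
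\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Write $(X^\eps,Y^\eps)$ for the sequence.

\textbf{Step 1: compactness.} By \eqref{small}, $X^\eps$ is tight in $C[0,T]$. The martingale parts of $Y^\eps$ are bounded in $L^2$ and have orthogonal increments, so
\begin{equation}\label{incr}
\E\int_\tau^T\big(|X^\eps_t-X^\eps_{t-\tau}|^2+|Y^\eps_t-Y^\eps_{t-\tau}|^2\big)dt\le C\tau .
\end{equation}
Thus $\E\|Y^\eps\|^2_{H^{1/4}(0,T)}\le C$, and $Y^\eps$ is tight in $L^2(0,T)$.

Take a convergent subsequence and a Skorokhod representation, with limit $(X,Y)$. After a further extraction, $Y_t^\eps\to Y_t$ a.s.\ for all $t$ in a set $\mathcal T$ of full measure. The forward equation passes to the limit. Test the backward equation against bounded continuous functions of finitely many past values at times in $\mathcal T$. Uniform integrability gives
\[
Y_t=\E\Big[\psi(X_T)+\int_t^T\gamma(s,X_s,Y_s)\,ds\;\Big|\;(X_s,Y_s)_{s\in\mathcal T,\,s\le t}\Big],\qquad t\in\mathcal T .
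\]
Passing to the right continuous augmentation of this filtration changes the right side for at most countably many $t$. It gives a c\`adl\`ag version of $Y$ solving \eqref{fb}.

\textbf{Step 2: condition (E1).} Lemma \ref{compare} with $\eta_0=\eta=\eps^{9/10}$ and \eqref{small} give
\begin{equation}\label{close}
\sup_t\E|X_t^\eps-\xi^\eps(t,Y_t^\eps)|\le C\eps^{9/10}.
\end{equation}
So $X_t=\xi(t,Y_t)$ for a.e.\ $t$, and for all $t<T$ by right continuity. At $t=T$ this is the terminal condition.

\textbf{Step 3: condition (E2).} The idea is that staying inside a shock layer would allow one to predict an increment of $W$. Fix $\kappa\in(0,1)$, and let $\tau=\eps^{3/5}$ and $s=t-\tau$. For a small constant $c_1$, consider the event
\[
\Omega_t=\big\{m^\eps(t,Y^\eps_t)>\kappa,\ |Y^\eps_t-Y^\eps_s|\le c_1\kappa^2\big\}.
\]
On $\Omega_t$, \eqref{bounds} gives $m^\eps(t,\cdot)\ge\kappa/2$ between $Y_s^\eps$ and $Y_t^\eps$. Since $\partial_y\xi^\eps=\eps/m^\eps$, we get $|\xi^\eps(t,Y^\eps_t)-\xi^\eps(t,Y_s^\eps)|\le\eps$. The forward equation then shows that, on $\Omega_t$,
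\[
\big|\sqrt{2\eps}\,(W_t-W_s)-Z_s\big|\le\eps+\rho_t,
\]
where
\begin{align*}
Z_s&=\xi^\eps(t,Y^\eps_s)-X^\eps_s-\int_s^t\beta(r,X_s^\eps,Y_s^\eps)\,dr,\\
\rho_t&=|X_t^\eps-\xi^\eps(t,Y_t^\eps)|+L\int_s^t\big(|X^\eps_r-X^\eps_s|+|Y_r^\eps-Y_s^\eps|\big)dr+\tau e^* .
\end{align*}
By \eqref{small}, \eqref{incr} and \eqref{close}, $\int_\tau^T\E\rho_t\,dt\le C(\eps^{9/10}+\tau^{3/2})\le C\eps^{9/10}$. The variable $Z_s$ is $\mathcal F_s$-measurable. The Gaussian increment is independent of $\mathcal F_s$ and has standard deviation $\sqrt2\,\eps^{4/5}$. Distinguishing whether $\rho_t$ exceeds $\eps^{17/20}$, we obtain
\[
\int_\tau^T\PP(\Omega_t)\,dt\le C\eps^{9/10-17/20}+C\eps^{17/20-4/5}\to0 .
\]
With \eqref{incr}, this gives $\int_0^T\PP(m^\eps(t,Y_t^\eps)>\kappa)\,dt\to0$ for every $\kappa$. As $m^\eps$ is bounded, $\E\int_0^Tm^\eps(t,Y_t^\eps)dt\to0$. Applying \eqref{product} to the laws of $Y_t^\eps$ proves (E2).

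Finally, the solutions $Y=u^\eps(\cdot,X)$ of \eqref{approx} without errors form an approximating sequence on any $[t_0,T]$. This proves existence.
\end{proof}

\subsection{Uniqueness of the entropy equilibrium}

We perturb $\beta$ through a function $\hat\mu$ satisfying the following assumption.
\begin{itemize}
\item[\textbf{(A3)}] $\hat\mu(t,x,y)$ is smooth, and its derivatives of positive order in $(x,y)$ are bounded. For every $t$ and every nondecreasing function $\phi$, the map $y\mapsto\hat\mu(t,\phi(y),y)$ is injective.
\end{itemize}
For $b\in C_b^\infty$ let $\beta^b=\beta+b(t,\hat\mu)$, and let $\xi^b,m^b$ be associated with $(\beta^b,\gamma,\psi)$.

\begin{Theorem}\label{unique}
Assume (A1)--(A3). For almost every $b$ and every $y_0$, the coefficients $(\beta^b,\gamma,\psi)$ admit at most one entropy equilibrium with $Y_0=y_0$, up to equality in law. When it exists, it is a Markov process.
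\end{Theorem}

The proof rests on an inequality which compares a process built from $\beta$ with the entropy solution for another coefficient $\tilde\beta$, as in \eqref{stab}. Put $\theta(t,y)=-\gamma(t,\xi(t,y),y)$ and
\begin{gather*}
\tilde\Xi(t,y)=\int_0^y\tilde\xi(t,v)\,dv,\qquad\tilde\Lambda=\int_{t_0}^T\tilde m(t,0)\,dt,\\
\tilde\omega=\tilde\beta(t,\tilde\xi,y)+\big[\gamma(t,\tilde\xi,y)-\gamma(t,\xi,y)\big]\partial_y\tilde\xi+\tilde\xi\,\partial_y\theta .
\end{gather*}

\begin{lemma}\label{dual}
Assume (A1) and (A2). Let $Y$ be a bounded c\`adl\`ag process on $[t_0,T]$ such that $Y_t-\int_{t_0}^t\theta(s,Y_s)ds$ is a martingale. Then
\[
\mathcal R(\tilde\beta,Y):=\E\Big[\tilde\Xi(T,Y_T)-\tilde\Xi(t_0,Y_{t_0})-\int_{t_0}^T\!\!\int_0^{Y_t}\tilde\omega\,dy\,dt\Big]-\int_{t_0}^T\theta(t,0)\tilde\xi(t,0)\,dt+\tilde\Lambda\ \ge0 .
\]
Equality holds if $\tilde\beta=\beta$ and $(X,Y)$ is an entropy equilibrium for $\beta$.
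\end{lemma}
\begin{proof}
By \eqref{xieq}, $\tilde\omega=\partial_y(\partial_t\tilde\Xi+\theta\tilde\xi-\tilde m)$. Therefore
\begin{equation}\label{split}
\mathcal R=\E\Big[\tilde\Xi(T,Y_T)-\tilde\Xi(t_0,Y_{t_0})-\int_{t_0}^T(\partial_t\tilde\Xi+\theta\tilde\xi)(t,Y_t)\,dt\Big]+\E\int_{t_0}^T\tilde m(t,Y_t)\,dt .
\end{equation}
The last term is nonnegative, and in the equality case it vanishes by (E2).

Take a partition $(t_j)$ of $[t_0,T]$, and let $\Delta_jY=Y_{t_{j+1}}-Y_{t_j}$. Since $\tilde\Xi$ is convex in $y$,
\[
\tilde\Xi(t_{j+1},Y_{t_{j+1}})-\tilde\Xi(t_j,Y_{t_j})=\int_{t_j}^{t_{j+1}}\partial_t\tilde\Xi(t,Y_{t_j})\,dt+\tilde\xi(t_{j+1},Y_{t_j})\Delta_jY+d_j,
\]
with $0\le d_j\le[\tilde\xi(t_{j+1},Y_{t_{j+1}})-\tilde\xi(t_{j+1},Y_{t_j})]\Delta_jY$. The function $\partial_t\tilde\Xi$ is locally bounded and continuous in $y$. By dominated convergence, the first term of \eqref{split} is the limit of $\E\sum d_j\ge0$ as the mesh tends to zero.

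In the equality case $\xi(t,Y_t)=X_t$. Both $X$ and $\xi$ are Lipschitz in $t$, so $d_j\le C(t_{j+1}-t_j)|\Delta_jY|$. Hence $\E\sum d_j\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
\textbf{Step 1: the exceptional set.} For rational $t_0\in[0,T)$ and $k\in\mathbb N$, consider
\[
\Psi_{t_0,k}(b)=\big(\xi^b,\ \xi^b(t_0,\cdot),\ \xi^b(\cdot,0),\ \Lambda^b\big),\qquad\Lambda^b=\int_{t_0}^Tm^b(t,0)\,dt,
\]
with values in the Hilbert space $L^2([0,T]\times[-k,k])\times L^2(-k,k)\times L^2(0,T)\times\R$. We claim that this map is Lipschitz for the uniform norm on sets that are bounded in $C_b^1$.

For the first three components this is \eqref{stab}. For the last, take an entropy equilibrium for $\beta^b$ with $X_{t_0}=0$. Lemma \ref{dual}, with $\beta^b$ as reference coefficient, gives $\mathcal R(\beta^{\tilde b},Y)\ge0=\mathcal R(\beta^b,Y)$. By \eqref{stab}, the terms other than $\Lambda^{\tilde b}$ and $\Lambda^b$ differ by at most $C\|\tilde b-b\|_\infty$. So $\Lambda^{\tilde b}-\Lambda^b\ge-C\|\tilde b-b\|_\infty$, and the claim follows by exchanging $b$ and $\tilde b$.

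Let $\mathcal N_n$ be the set of $b$ such that $s\mapsto\Psi_{t_0,k}(b+s\chi_n)$ is not differentiable at $s=0$ for some $t_0,k$. It is Borel, because the maps $\Psi_{t_0,k}$ are continuous. Locally Lipschitz curves in a Hilbert space are differentiable almost everywhere, so $\mathcal N_n$ is null on each line with direction $\chi_n$. Fix $b\notin\bigcup_n\mathcal N_n$, and drop it from the notation.

\textbf{Step 2: equality of the marginals.} Let $Y^1,Y^2$ come from entropy equilibria on $[t_0,T]$, with $t_0$ rational and $Y^1_{t_0}=Y^2_{t_0}=y_0$. The functions
\[
H^j(t,y)=\PP(Y^j_t>y)-\mathbf 1_{\{y<0\}},\qquad H=H^1-H^2,
\]
are bounded and have compact support. We show that $H=0$ a.e.

Let $\chi=\chi_n$ and $\beta^s=\beta+s\chi(t,\hat\mu)$, with associated $\xi^s$ and $\omega^s$. Then $(\xi^s-\xi)/s$ converges in $L^2_{\rm loc}$ to some $\dot\xi$, and \eqref{stab} gives
\begin{equation}\label{volterra}
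|\dot\xi(t,y)|\le K\int_t^T\|\chi(r,\cdot)\|_\infty\,dr ,
\end{equation}
with $K$ independent of $n$. Also $\partial_y\xi^s\to\partial_y\xi$ weakly-$*$, and $\partial_y\theta=-\partial_x\gamma\,\partial_y\xi-\partial_y\gamma$. Write $\bar\mu(t,y)=\hat\mu(t,\xi(t,y),y)$. Weakly in $L^2_{\rm loc}$, we obtain
\[
\frac{\omega^s-\omega^0}s\to\chi(t,\bar\mu)+\big(\partial_x\beta+\partial_x\gamma\,\partial_y\xi+\partial_y\theta\big)\dot\xi=\chi(t,\bar\mu)+(\partial_x\beta-\partial_y\gamma)\dot\xi .
\]

Now $\E\int_0^{Y^j_t}\omega^s\,dy=\int\omega^sH^j\,dy$, and $\Xi^s(T,\cdot)$ does not depend on $s$. The remaining terms of $\mathcal R(\beta^s,Y^j)$ are the same for $j=1,2$, and they are differentiable at $s=0$ by Step 1. So $s\mapsto\mathcal R(\beta^s,Y^j)$ is differentiable at $0$. By Lemma \ref{dual} it has a minimum there, and its derivative is zero. Subtracting the two derivatives gives
\[
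\iint\big[\chi(t,\bar\mu)+(\partial_x\beta-\partial_y\gamma)\dot\xi\big]H\,dy\,dt=0 .
\]
By \eqref{volterra},
\begin{equation}\label{key}
\Big|\iint\chi(t,\bar\mu(t,y))H(t,y)\,dy\,dt\Big|\le2LK\iint|H(t,y)|\int_t^T\|\chi(r,\cdot)\|_\infty\,dr\,dy\,dt .
\end{equation}
This holds for every $\chi_n$, hence for every $\chi\in C_0([0,T]\times\R)$.

By (A3), $(t,y)\mapsto(t,\bar\mu(t,y))$ is a homeomorphism from a compact rectangle containing the support of $H$ onto its image. By Tietze's theorem, each continuous $\phi$ on this rectangle with $|\phi|\le1$ equals $\hat\phi(t,\bar\mu)$ for some $\hat\phi\in C_0$ with $|\hat\phi|\le1$. Take $\chi=e^{-\lambda t}\hat\phi$ in \eqref{key}, and then the supremum over $\phi$. We get
\[
\iint e^{-\lambda t}|H|\,dy\,dt\le\frac{2LK}\lambda\iint e^{-\lambda t}|H|\,dy\,dt .
\]
Choosing $\lambda>2LK$ gives $H=0$ a.e. By right continuity, $Y^1_t$ and $Y^2_t$ have the same law for every $t\in[t_0,T)$.

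\textbf{Step 3: equality of the laws.} We use the standard argument for martingale problems; compare \cite[Theorem 4.4.2]{EK}. The conditional law of an entropy equilibrium, given its path up to time $t_0$, is almost surely that of an entropy equilibrium on $[t_0,T]$ started from $Y_{t_0}$. For rational $t_0$, Step 2 shows that its marginals are determined by $Y_{t_0}$. By induction, the finite dimensional distributions of $Y$ at rational times in $[0,T)$ are determined by $y_0$. They determine the law of $(X,Y)$, since $X=\xi(\cdot,Y)$ is continuous and $Y_T=\psi(X_T)$.

Finally, fix any $t$. Keep the path up to time $t$, and redraw the rest from its conditional law given $Y_t$ alone. The result is again an entropy equilibrium started from $y_0$, so it has the same law. This is the Markov property.
\end{proof}

\begin{remark}\rm
We do not know whether the exceptional set of interactions $b$ in Theorem \ref{main}(ii) can be removed. When $\nu_0$ lies on a shock of $u(0,\cdot)$, part (i) still applies, but we do not determine the law of $Y_0$. Assumption (B3) is used throughout to make $u(t,\cdot)$ invertible, so games violating it are not covered.
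\end{remark}

\end{document}
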